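# Polyhedrality Is the Threshold for Effective Error Bounds and Linear Convergence in Structured Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LASSO and the group LASSO both satisfy an error bound for all data, so the standard first order methods converge linearly on both. We determine which regularizers have this property and what it is worth quantitatively. First, a known sufficient condition, metric subregularity of the subdifferential together with polyhedrality of its inverse images, is in its local form also necessary. Second, for regularizers that sum a fixed semialgebraic norm over groups, the worst-case error bound modulus is singly exponential in the problem size if the norm is polyhedral, and at least doubly exponential otherwise. For the group LASSO its order is exactly doubly exponential. On an explicit instance with ten groups of two variables and a $\{0,\pm1\}$ design, the proximal gradient method still has relative error at least $10\%$ after $2^{1024}$ iterations. Third, the obstacle is not specific to first order methods. For every nonpolyhedral semialgebraic norm, approximating a solution to constant accuracy is at least as hard as linear programming with coefficients given by arithmetic circuits. A polynomial-time algorithm for approximating the group LASSO estimator would therefore solve parity games, mean payoff games and the sum of square roots problem in polynomial time.

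**Keywords** Metric subregularity · Error bound modulus · Linear convergence · Proximal gradient method · Group LASSO · Polyhedrality · Arithmetic circuits

**Mathematics Subject Classification** 90C25 · 49J53 · 90C60 · 68Q17

## 1 Introduction

Many estimators in statistics and signal processing are defined by a convex problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x). \tag{1}$$

We write $\mathcal X$ for its solution set and $F^*$ for its optimal value, and we work in the following standard setting.

**Assumption 1** *The function $g$ is proper, lower semicontinuous, convex and continuous on its domain. The loss is $f(x)=h(Ax)+\langle q,x\rangle$, where $h:\mathbb R^m\to\mathbb R$ has a Lipschitz gradient and is strongly convex on compact convex sets.*

Our main model is least squares with a group regularizer,

$$F(x)=\tfrac12\|Ax-b\|^2+\lambda\sum_{i=1}^N\phi(x_i),\qquad x_i\in\mathbb R^\ell, \tag{2}$$

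where $\phi$ is a fixed norm. By scaling we may assume $\lambda\ge1$. The case $\ell=1$ is the LASSO, and the Euclidean norm with $\ell\ge2$ gives the group LASSO [23].

Three common methods for (2) are built from the block step

$$x_i\leftarrow\operatorname*{argmin}_{z}\Big\{\langle\nabla_if(x),z\rangle+\tfrac{c_i}{2}\|z-x_i\|^2+\lambda\phi(z)\Big\}.$$

The proximal gradient method (PGM) updates all blocks at once, with $c_i=1/\gamma\ge\|A\|^2$. Proximal alternating linearized minimization (PALM) updates them cyclically, and the randomized block coordinate proximal gradient method (R-BCPGM) updates one at random. The last two use $c_i\ge\|A_i\|^2$, where $A_i$ is the $i$th block of columns. Every run of these methods satisfies

$$F(x^{k+1})\le F(x^k)-a\|x^{k+1}-x^k\|^2 \tag{3}$$

with $a=\frac12\min_i\|A_i\|^2$; see [4, Chapters 10 and 11].

Without strong convexity, linear convergence of these methods is derived from the error bound

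$$\operatorname{dist}(x,\mathcal X)\le\kappa\operatorname{dist}(0,\partial F(x)), \tag{4}$$

and the rate is governed by the modulus $\kappa$ [8, 22]. Error bounds valid for all data go back to Luo and Tseng [15] in the polyhedral case. They were extended to the group LASSO by Tseng [21], to the sparse group LASSO in [24], and to $\ell_p$ group norms with $1\le p\le2$ in [26]. They can fail for $2<p<\infty$ [26] and for the nuclear norm [25].

Ye, Yuan, Zeng and Zhang [22], building on Zhou and So [25], traced the positive cases to a hidden polyhedral structure. They showed that (4) holds near every solution when $\partial g$ is metrically subregular and the sets $(\partial g)^{-1}(v)$ are polyhedral. They also bounded $\kappa$ by Hoffman constants, in parallel ways for the LASSO and the group LASSO, and suggested that automatic error bounds should not be expected without such structure.

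Two questions remain. Is this structure necessary? And does hidden polyhedrality give guarantees comparable to those of actual polyhedrality? For polyhedral regularizers, the relevant Hoffman constant depends only on the data and can be estimated; see [6] and, recently, [7]. For the group LASSO, the matrix in [22, Theorem 9] depends on the unknown solution. To our knowledge, the possible size of the resulting modulus has not been determined.

We answer the first question positively and the second negatively. Our contributions are as follows.

- **Existence of the modulus.** The condition of [22], with polyhedrality understood locally, is necessary and sufficient for the error bound to hold for all data (Theorem 1).

- **Size of the modulus.** For polyhedral $\phi$, the modulus is bounded on bounded sets of responses $b$, and is singly exponential for algebraic data (Theorem 2). For every other norm, it is not locally bounded in $b$, and it is doubly exponential on an explicit family of instances (Theorem 3). The three methods above are correspondingly slow (Theorems 3 and 4). For the group LASSO of size $s$, the worst case is $2^{2^{\Theta(s)}}$ (Theorem 5).

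- **Complexity of the estimator.** For every nonpolyhedral semialgebraic $\phi$, deciding which of two groups carries almost all of the solution is at least as hard as linear programming with circuit coefficients (Theorem 6). This holds with polynomially bounded data, although the optimal value can be approximated in polynomial time.

**Table 1** Semialgebraic norms $\phi$ in model (2)

| Norm | Examples | Worst-case modulus | Approximating a solution |
|---|---|---|---|
| polyhedral | $\ell_1$, $\ell_\infty$ | $2^{O(s\log s)}$ | polynomial time in the rational case [14] |
| nonpolyhedral, satisfying Theorem 1(c) | $\ell_2$, sparse group norm | doubly exponential | hard (Theorem 6) |
| violating Theorem 1(c) | $\ell_4$, nuclear norm | infinite | hard (Theorem 6) |

Several ideas are borrowed. Repeated squaring by convex constraints goes back to Khachiyan (see [17]), and it underlies the small Hölder exponents for linear matrix inequalities in [19]. Exact semidefinite feasibility is known to be hard for arithmetic circuit comparison [20] and for stochastic games [5]. Etessami and Yannakakis [10] separated approximating a solution from approximately satisfying its equations. Multiplying very small numbers by means of an arbitrary curved constraint is a technique used in [16].

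What is new is that these effects occur in coercive, unconstrained regression problems, including those with a Lipschitzian error bound for all data, and that any departure of the norm from polyhedrality produces them.

## 2 Preliminaries

The Euclidean and spectral norms are denoted by $\|\cdot\|$. Let $K$ be the dual unit ball of $\phi$, so that $\phi(z)=\max_{v\in K}\langle v,z\rangle$ and

$$v\in\partial\phi(z)\iff v\in K\ \text{ and }\ \langle v,z\rangle=\phi(z).$$

The norm is *polyhedral* if $K$ is a polytope. A convex set is *boundedly polyhedral* if its intersection with every polytope is a polytope.

### 2.1 Variational Analysis Background

A set-valued map $\Psi$ is *metrically subregular* at a point $(\bar x,v)$ of its graph if, for some $\kappa$, we have $\operatorname{dist}(x,\Psi^{-1}(v))\le\kappa\operatorname{dist}(v,\Psi(x))$ for all $x$ near $\bar x$.

**Proposition 1** *Under Assumption 1, let $\bar x\in\mathcal X$, $v=-\nabla f(\bar x)$ and $S=(\partial g)^{-1}(v)$.*

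*(i) [2, Theorem 3.3] The map $\partial F$ is metrically subregular at $(\bar x,0)$ if and only if $F(x)-F^*\ge c\operatorname{dist}^2(x,\mathcal X)$ near $\bar x$ for some $c>0$.*

*(ii) [22, Lemma 2] We have $\mathcal X=\{x\in S: Ax=A\bar x\}$.*

*(iii) [22, Theorem 5] Suppose that $\partial g$ is metrically subregular at $(\bar x,v)$ and that $\operatorname{dist}(x,\mathcal X)\le C\|A(x-\bar x)\|$ for all $x\in S$ near $\bar x$. Then $\partial F$ is metrically subregular at $(\bar x,0)$.*

**Lemma 1** (Hoffman [11]; see [22, Lemma 7]) *If $Q=\{z:Bz\le\beta\}$ is nonempty, then $\operatorname{dist}(z,Q)\le H(B)\|(Bz-\beta)_+\|$. Here $H(B)$ is the maximum of $1/\sigma_{\min}(B_J)$ over linearly independent sets $J$ of rows.*

**Lemma 2** (Klee [13]) *A closed convex set $S\subset\mathbb R^n$ is boundedly polyhedral if and only if the cone $\mathbb R_+(S-x)$ is closed for every $x\in S$.*

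For model (2), the set $\mathcal X$ is nonempty and compact. Let $\kappa(F)$ be the least constant for which (4) holds on $\{F\le F(0)+1\}$. Let $\kappa_{\rm loc}(F)\le\kappa(F)$ be the infimum of the constants for which (4) holds on some neighborhood of $\mathcal X$. By compactness, both are finite exactly when $\partial F$ is metrically subregular at $(\bar x,0)$ for all $\bar x\in\mathcal X$. Our upper bounds concern $\kappa$, and our lower bounds concern $\kappa_{\rm loc}$.

For $\bar x\in\mathcal X$ and $v_i=-\nabla_if(\bar x)/\lambda$, expanding the square gives

$$F(x)-F^*=\tfrac12\|A(x-\bar x)\|^2+\lambda\sum_i\big(\phi(x_i)-\langle v_i,x_i\rangle\big), \tag{5}$$

where every term is nonnegative. Convexity gives $F(x)-F^*\le\operatorname{dist}(x,\mathcal X)\operatorname{dist}(0,\partial F(x))$. Hence

$$\operatorname{dist}^2(x,\mathcal X)\le C\,(F(x)-F^*)\ \text{ on }\{F\le F(0)+1\}\quad\Longrightarrow\quad\kappa(F)\le C. \tag{6}$$

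### 2.2 Instances and Their Size

We call $\phi$ *semialgebraic* if its graph is a Boolean combination of polynomial inequalities with rational coefficients. A matrix is *algebraic* if its entries are real algebraic numbers. A general norm has no preferred coordinates, so we allow one fixed linear map on each block.

**Definition 1** Fix a matrix $\Pi$ with $\ell$ columns. A *$\Pi$-instance of size $s\ge2$* is a problem (2) with $m,N\le s$ and $A=A_0\operatorname{diag}(\Pi,\dots,\Pi)$, where $\lambda$ and the entries of $A_0$ and $b$ are integers of absolute value at most $s$. For $\Pi=I$ we call it an *integer instance*.

Implied constants may depend on $\phi$ and $\Pi$. The next lemma follows from the bit size bound for quantifier elimination [3, Theorem 14.16] and Cauchy's bound on the roots of a polynomial.

**Lemma 3** *Let $E\subset\mathbb R$ be defined by a prenex formula with $j\in\{1,2\}$ quantifier blocks of $O(s)$ variables each. Suppose its polynomials have bounded degree and integer coefficients of absolute value $s^{O(1)}$. Then every nonzero boundary point $t$ of $E$ satisfies $\big|\log_2|t|\big|\le2^{O(s^j)}$.*

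### 2.3 A Normal Form for Nonpolyhedral Norms

**Lemma 4** *Let $\phi$ be a nonpolyhedral norm.*

*(i) There are $p\in K$ and $d,e\in\mathbb R^\ell$ such that*

$$d\in\operatorname{cl}\mathbb R_+(K-p),\qquad p+td\notin K\ \ (t>0),\qquad\phi(e)=\langle p,e\rangle=1,\qquad\langle d,e\rangle=0. \tag{7}$$

*(ii) If $\phi$ is semialgebraic, then $p$ and $d$ can be chosen algebraic and with the following additional property. There are $\rho\le1/100$ with $1/\rho\in\mathbb N$, and a function $\chi(t)=t^2/2+O(t^3)$ that is real on the real axis, holomorphic near the disc $|t|\le4\rho$, and satisfies $|\chi''-1|\le1/2$ there, such that*

$$(1-\alpha)p+\beta d\in K\iff\alpha\ge\chi(\beta)\qquad(|\alpha|,|\beta|\le4\rho). \tag{8}$$

*Proof* (i) By Lemma 2, the cone $C=\mathbb R_+(K-p)$ is not closed for some $p\in K$. Take $d\in\operatorname{cl}C\setminus C$. Then $d$ lies on the boundary of $\operatorname{cl}C$, so some $e\ne0$ satisfies $\langle d,e\rangle=0$ and $\langle\cdot,e\rangle\le0$ on $C$. Thus $\phi(e)=\langle p,e\rangle$, and we normalize $e$.

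(ii) Start with $p,d$ from (i), which are linearly independent. Since $-p\in\operatorname{int}C$, we have $d-\varepsilon p\in C$ for every $\varepsilon>0$. The section of $K$ by $\operatorname{span}\{p,d\}$ is therefore not a polygon.

The boundary of this section is a finite union of points and analytic semialgebraic arcs, so it contains an open analytic arc of nonzero curvature. Replace $p$ by an algebraic point of this arc and $d$ by a tangent vector there. Near $p$ the arc has an equation $\alpha=\chi(\beta)$ with $\chi(0)=\chi'(0)=0<\chi''(0)$. Scaling $d$ so that $\chi''(0)=1$ makes $d$ algebraic, and (8) holds for small $\rho$. The first two properties in (7) follow from (8) and convexity, and $e$ is obtained as in (i). □

In all constructions below, $\Pi$ is the matrix with rows $p^T$ and $d^T$, and we write

$$r_i=\langle p,x_i\rangle,\qquad y_i=\langle d,x_i\rangle .$$

For the Euclidean norm, $p$ and $d$ are the first two coordinate vectors and $\chi(t)=1-\sqrt{1-t^2}$. The resulting instances are then integer instances.

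## 3 Characterizing Automatic Metric Subregularity

**Theorem 1** *For $g$ as in Assumption 1, the following are equivalent.*

*(a) For every $f$ as in Assumption 1, $\partial F$ is metrically subregular at $(\bar x,0)$ for all $\bar x\in\mathcal X$.*

*(b) The same holds for every $f(x)=\frac12\|Ax-b\|^2+\langle q,x\rangle$.*

*(c) The map $\partial g$ is metrically subregular at every point of its graph, and every set $(\partial g)^{-1}(v)$ is boundedly polyhedral.*

*If $g$ is a norm, it suffices to take $q=0$ in (b).*

*Proof* Assume (c), and use the notation of Proposition 1. The intersection of $S$ with a cube centered at $\bar x$ is a polytope. Lemma 1 and Proposition 1(ii) then give the inequality required in Proposition 1(iii), and (a) follows. Clearly (a) implies (b).

Assume (b). Fix $v$ and $\bar x\in S=(\partial g)^{-1}(v)$, and consider

$$f(x)=\tfrac12\|A(x-\bar x)\|^2-\langle v,x\rangle,\qquad\text{for which}\quad\mathcal X=S\cap(\bar x+\ker A). \tag{9}$$

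The choice $A=0$ shows that $\partial g$ is metrically subregular at $(\bar x,v)$.

Suppose a unit vector $d$ lies in the closure of $\mathbb R_+(S-\bar x)$ but not in this cone. Let $A$ be the orthogonal projector onto $d^\perp$, so that $\mathcal X\subset\bar x-\mathbb R_+d$. Choose $x^k=\bar x+t_kd^k\in S$ with $t_k\downarrow0$ and $d^k\to d$. Then $t_kAd^k\in\partial F(x^k)$ has norm $o(t_k)$, while $\operatorname{dist}(x^k,\mathcal X)\ge t_k\langle d^k,d\rangle$. This contradicts (b), so Lemma 2 gives (c).

Finally, let $g$ be a norm and assume (b) only for $q=0$. If $S\neq\emptyset$, the function $g_v=g-\langle v,\cdot\rangle$ is nonnegative and positively homogeneous, with zero set $S$. If $S=\{0\}$, then $g_v\ge c\|\cdot\|$ and Proposition 1(i) applies. Otherwise $S_1=S\cap E$, where $E=\{x:\langle v,x\rangle=1\}$, is a compact base of the cone $S$.

If $A$ is an orthogonal projector with $Av=v$, the loss (9) equals $\frac12\|Ax-A\bar x-v\|^2$ up to a constant, so it is admissible. Tangent directions of $S_1$ are orthogonal to $v$. The preceding argument therefore shows that $S_1$ is a polytope, and hence that $S$ is polyhedral.

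Next take $\bar x\in S_1$ and let $A$ project onto $\mathbb Rv$. Then $\mathcal X=S_1$, and Proposition 1(i) gives $g_v(x)\ge c\operatorname{dist}^2(x,S)$ for $x\in E$ near $S_1$. By homogeneity and compactness of the unit sphere, $\|x\|\,g_v(x)\ge c'\operatorname{dist}^2(x,S)$ for all $x$. Applying Proposition 1(i) to $g_v$ completes the proof of (c). □

Condition (c) passes from $\phi$ to $\lambda\sum_i\phi(x_i)$, because the subdifferential of this sum is a Cartesian product. Thus $\kappa(F)$ is finite for all problems (2) if and only if $\phi$ satisfies (c).

## 4 Size of the Modulus of Metric Subregularity

### 4.1 Scenario 1: $\phi$ Is Polyhedral

The argument in this scenario is essentially the one used for the LASSO in [6]. We include it for comparison.

**Theorem 2** *Let $\phi$ be polyhedral. For each $A$ there is $C_A$ such that $\kappa(F)\le C_A(1+\|b\|)^2$ for all $b$ and all $\lambda\ge1$. If $\phi$ is also semialgebraic and $\Pi$ is algebraic, then $\kappa(F)\le2^{O(s\log s)}$ for all $\Pi$-instances of size $s$.*

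*Proof* Let $p_j$ be the vertices of $K$, let $G(x)=\sum_i\phi(x_i)$, and fix $\bar x\in\mathcal X$. Then $\mathcal X$ is the projection of the polyhedron

$$\Big\{(x,\tau):\ Ax=A\bar x,\ \ \sum_i\tau_i\le G(\bar x),\ \ \langle p_j,x_i\rangle\le\tau_i\ \text{ for all }i,j\Big\},$$

whose constraint matrix $B$ does not depend on $b$ or $\lambda$.

Let $F(x)\le F(0)+1$ and $\Delta=F(x)-F^*$. Then $\sqrt\Delta\le1+\|b\|$, and $\|A(x-\bar x)\|\le\sqrt{2\Delta}$ by (5). Since $\|A\bar x-b\|\le\|b\|$, we have

$$G(x)-G(\bar x)\le\Delta+\|b\|\sqrt{2\Delta}\le3(1+\|b\|)\sqrt\Delta .$$

Lemma 1, applied with $\tau_i=\phi(x_i)$, and (6) yield $\kappa(F)\le25H(B)^2(1+\|b\|)^2$.

For the second claim, multiply $B$ by a fixed integer so that its entries are algebraic integers of a fixed number field. All their conjugates are $O(s)$. For independent rows $J$, the number $\det(B_JB_J^T)$ is a nonzero algebraic integer whose conjugates have modulus at most $s^{O(s)}$. Their product is a nonzero integer, so $\det(B_JB_J^T)\ge s^{-O(s)}$. As $\|B\|\le s^{O(1)}$, it follows that $H(B)\le s^{O(s)}$. □

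### 4.2 Scenario 2: $\phi$ Is Not Polyhedral

Here $\phi$ is any nonpolyhedral norm, with no smoothness or semialgebraicity assumed. Take $p,d,e$ as in (7), and fix $N\ge4$, $R\ge2$ and $\delta\in(0,1]$. Define the affine functions

$$\begin{aligned}&u_1=\delta,\qquad u_i=r_{i-1}-y_i-1\quad(2\le i\le N-2),\\ &u_{N-1}=r_{N-2}-y_{N-1}-y_N-1,\qquad u_N=r_{N-1}+r_N-R,\end{aligned}$$

and consider

$$F(x)=\tfrac12(y_1-\delta)^2+\tfrac12\sum_{i=2}^N\big[(y_i-1)^2+(u_i-1)^2\big]+\tfrac32y_N^2+\sum_{i=1}^N\phi(x_i). \tag{10}$$

Counting $\frac32y_N^2$ as three rows, this is model (2) with $\lambda=1$ and $m=2N+2$. The matrix $A_0$ has entries in $\{0,\pm1\}$, with at most three nonzero entries per row and five per column, so $\|A_0\|\le4$. For $\delta=1$ and $R=2$ it is a $\Pi$-instance of size $2N+2$.

Each block will pass on to the next at most the square of the signal it receives. The last two blocks are distinguished only through the final signal.

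The vectors $v_i=-\nabla_if(x)$ are

$$v_i=(1-u_{i+1})p+t_id\quad(i<N),\qquad v_N=(1-u_N)p+(u_{N-1}-4y_N)d,$$

where $t_i:=u_i-y_i$. By Proposition 1(ii), the quantities $y_i,u_i,t_i,v_i$ are the same at all solutions. In the rest of this subsection they denote these common values, unless they are said to vary.

**Lemma 5** *Problem (10) has a solution $\bar x$ with $\bar x_{N-1}=4\bar x_N$. In particular $y_{N-1}=4y_N$ and $v_N=v_{N-1}$. For $i<N$,*

$$t_i>0,\qquad y_i>0,\qquad0<u_{i+1}\le t_iy_i\le u_i^2/4. \tag{11}$$

*Consequently $u_i\le4(\delta/4)^{2^{i-1}}$ for all $i$.*

*Proof* In any solution, replace the last two blocks by $\frac45z$ and $\frac15z$, where $z$ is their sum. This preserves every $u_i$ and does not increase the regularizer. It also minimizes $y_{N-1}^2+4y_N^2$ for the given sum $y_{N-1}+y_N$. The result is therefore a solution $\bar x$.

At $\bar x$ we have $v_i\in\partial\phi(\bar x_i)$. For $i<N$, the inequalities $\langle v_i,e\rangle\le1$ and $\langle v_i-p,\bar x_i\rangle\ge0$ read

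$$u_{i+1}\ge0,\qquad t_iy_i\ge u_{i+1}r_i .$$

We have $r_{N-1}=\frac45(R+u_N)\ge1$. If $r_i\ge1$, then $t_i$ and $y_i$ have nonnegative product and nonnegative sum $u_i$, so both are nonnegative. For $i\ge2$ this gives $r_{i-1}\ge1+u_i+y_i\ge1$. By backward induction, $t_i,y_i\ge0$ and $u_{i+1}\le t_iy_i\le u_i^2/4$ for all $i<N$.

Suppose $u_{i+1}=0$. Then $p+t_id=v_i\in K$, so $t_i=0$ by (7). Hence $p\in\partial\phi(\bar x_i)$, which means that $\langle\cdot,\bar x_i\rangle\le0$ on $K-p$. By (7), $y_i\le0$, and so $u_i=0$. Since $u_1>0$, all $u_i$ must be positive. Then $t_iy_i>0$, which proves (11). □

**Theorem 3** *Let $\phi$ be any nonpolyhedral norm. There is $c>0$, depending only on $p$ and $d$, such that problem (10) satisfies*

$$\kappa_{\rm loc}(F)\ge c\,(4/\delta)^{2^{N-3}}\ge c\,2^{2^{N-2}}.$$

*Moreover, there are points $x^0\notin\mathcal X$ arbitrarily close to $\mathcal X$ from which every sequence satisfying (3) needs at least $c\,a\,2^{2^{N-1}}$ iterations to halve its distance to $\mathcal X$.*

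*Proof* Let $\hat x$ maximize $r_N$ over $\mathcal X$, and write $\hat r_j=\langle p,\hat x_j\rangle$. For $j\in\{N-1,N\}$ we have $v_{N-1}\in\partial\phi(\hat x_j)$ and $v_{N-2}\in K$. Hence

$$0\le\langle v_{N-1}-v_{N-2},\hat x_j\rangle=(u_{N-1}-u_N)\hat r_j-(t_{N-2}-t_{N-1})y_j .$$

By (11), $u_N<u_{N-1}$ and $t_{N-1}\le u_{N-1}\le t_{N-2}u_{N-2}\le t_{N-2}/4$. It follows that $\hat r_j>0$ and

$$0<y_j/\hat r_j\le\sigma:=2u_{N-2}\le8(\delta/4)^{2^{N-3}}.$$

For $0<\tau\le\hat r_{N-1}$, obtain $x(\tau)$ from $\hat x$ by multiplying block $N-1$ by $1-\tau/\hat r_{N-1}$ and block $N$ by $1+\tau/\hat r_N$. This raises $r_N$ by $\tau$, so the choice of $\hat x$ gives

$$\operatorname{dist}(x(\tau),\mathcal X)\ge\tau/\|p\|. \tag{12}$$

The sum $r_{N-1}+r_N$ is unchanged, while $y_{N-1}$ and $y_N$ vary in opposite directions by at most $\sigma\tau$. Only six rows are affected, so $\|A(x(\tau)-\hat x)\|^2\le6\sigma^2\tau^2$. By homogeneity, each $v_i$ remains a subgradient of $\phi$ at $x_i(\tau)$. Thus $A^TA(x(\tau)-\hat x)\in\partial F(x(\tau))$, and together with (5) we obtain

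$$\operatorname{dist}(0,\partial F(x(\tau)))\le4\sqrt6\,\|\Pi\|\sigma\tau,\qquad F(x(\tau))-F^*\le3\sigma^2\tau^2 .$$

The first estimate and (12), with $\tau\downarrow0$, prove the bound on $\kappa_{\rm loc}$.

If $x^0=x(\tau)$ and (3) holds, the Cauchy–Schwarz inequality gives

$$\|x^k-x^0\|^2\le k\sum_{j<k}\|x^{j+1}-x^j\|^2\le3k\sigma^2\tau^2/a .$$

By (12), halving the distance requires $k\ge a/(12\|p\|^2\sigma^2)$. Finally, $\sigma^2\le64\cdot2^{-2^{N-1}}$. □

**Remark 1** On (10), the PGM, PALM and every realization of the R-BCPGM satisfy (3) with $a=\|d\|^2/2$, independently of $N$. Also, $\delta$ enters only through $b$. Letting $\delta\downarrow0$ with $N=4$ and comparing with Theorem 2 gives a characterization valid for all norms: *$\phi$ is polyhedral if and only if, for every $A$, the modulus is bounded on bounded sets of $b$.*

**Application of Scenario 2: the group LASSO.** For the Euclidean norm, the slowdown is already visible from the usual starting point.

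**Theorem 4** *Let $\phi$ be the Euclidean norm on $\mathbb R^2$, and take $\delta=1$ and $R=100N$ in (10). The solution $\bar x$ is unique and has no zero block. The PGM with $x^0=0$ and any step size $\gamma\le1/\|A\|^2$ satisfies*

$$\|x^k-\bar x\|\ge\tfrac1{10}\|\bar x\|\qquad\text{for all }k\le2^{2^N}.$$

*Proof* Block $i$ of any solution is a nonnegative multiple of $v_i$ with second coordinate $y_i>0$. This determines it uniquely and shows that it is nonzero.

Obtain $\tilde x$ from $\bar x$ by replacing the last two blocks $(4\bar x_N,\bar x_N)$ by $(0,5\bar x_N)$. By (5) and Lemma 5,

$$F(\tilde x)-F^*=\tfrac52y_{N-1}^2\le40\cdot2^{-2^N}.$$

Lemma 5 also gives $\|\bar x_i\|^2\le5$ for $i\le N-2$, and $R\le\|5\bar x_N\|\le R+1$. Since $1+\sqrt{5N}\le0.02R$, we obtain

$$\|\tilde x\|\le1.02R,\qquad\|\bar x\|\le R,\qquad\|\tilde x-\bar x\|\ge\tfrac45\sqrt2\,R\ge1.13R .$$

The PGM satisfies $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\gamma(F(z)-F(x^{k+1}))$ for every $z$ [4, Theorem 10.16]. Here $\gamma\le1$. Taking $z=\tilde x$ and $k\le2^{2^N}$ gives

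$$\|x^k-\tilde x\|^2\le(1.02R)^2+80\le(1.03R)^2 .$$

Hence $\|x^k-\bar x\|\ge R/10\ge\|\bar x\|/10$. □

**Remark 2** For $N=10$ the instance has 20 unknowns and 22 observations, and the bound is $2^{1024}$ iterations. Linear rates for objective values are affected as well. If $F(x^k)-F^*\le C(1-\mu)^k$ for all $k$, then summing the step lengths by means of (3) gives $\|x^k-\bar x\|\le2\mu^{-1}\sqrt{C/a}\,e^{-\mu k/2}$. So $1/\mu$ or $\log C$ must be doubly exponential in $N$.

### 4.3 Upper Bounds and the Trichotomy

**Theorem 5** *For a semialgebraic norm $\phi$, exactly one of the following holds.*

*(I) The norm is polyhedral. For every algebraic $\Pi$, all $\Pi$-instances of size $s$ have $\kappa(F)\le2^{O(s\log s)}$.*

*(II) The norm is nonpolyhedral and satisfies Theorem 1(c). For every algebraic $\Pi$, all $\Pi$-instances of size $s$ have $\kappa(F)\le2^{2^{O(s^2)}}$. For some algebraic $\Pi$, there are $\Pi$-instances of every large size $s$ with $\kappa_{\rm loc}(F)\ge2^{2^{\Omega(s)}}$.*

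*(III) The norm violates Theorem 1(c), and $\kappa_{\rm loc}(F)=\infty$ for some $A$ and $b$.*

*For the group LASSO, the maxima of $\kappa(F)$ and of $\kappa_{\rm loc}(F)$ over integer instances of size $s$ are both $2^{2^{\Theta(s)}}$.*

*Proof* By Theorems 1–3 and Lemma 4(ii), only the two doubly exponential upper bounds remain.

In case (II), the set $[\kappa(F),\infty)$ consists of the $\kappa\ge0$ with the following property. For all $x$ with $F(x)\le F(0)+1$ and all $\xi\in\partial F(x)$, there is $\bar x$ with $0\in\partial F(\bar x)$ and $\|x-\bar x\|^2\le\kappa^2\|\xi\|^2$. The graphs of $\phi$ and $\partial\phi$ and the entries of $\Pi$ have fixed quantifier-free descriptions. After introducing variables for these entries and for the values and subgradients of $\phi$, Lemma 3 applies with $j=2$.

For the group LASSO we use the polyhedral description of $\mathcal X$, as in [22, Section 5]. With $v_i$ as in (5), let $I=\{i:\|v_i\|=1\}$. Let $\omega$ be the minimum of $1$ and the numbers $1-\|v_i\|^2$ for $i\notin I$. The solutions are the vectors with blocks $\alpha_iv_i$ on $I$ and zero elsewhere, where

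$$\alpha\ge0,\qquad\sum_{i\in I}\alpha_iA_iv_i=A\bar x .$$

Let $B$ be the matrix of this system, with $H(B)=0$ if $I$ is empty.

Let $F(x)\le M:=F(0)+1$, so that $\|x_i\|\le M$. Put $x_i'=\|x_i\|v_i$ for $i\in I$ and $x_i'=0$ otherwise. In both cases

$$\|x_i-x_i'\|^2\le(2M/\omega)\big(\|x_i\|-\langle v_i,x_i\rangle\big).$$

Lemma 1 gives $\operatorname{dist}(x',\mathcal X)\le H(B)\|A(x'-\bar x)\|$. Combining these estimates with (5) and (6) yields

$$\kappa(F)\le s^{O(1)}(1+H(B))^2/\omega .$$

The vector $v$ is the unique one for which there exist $x$ and $\alpha\ge0$ with

$$\lambda v=A^T(b-Ax),\qquad x_i=\alpha_iv_i,\qquad\|v_i\|^2\le1,\qquad\alpha_i(1-\|v_i\|^2)=0 .$$

Each positive number $1-\|v_i\|^2$, and each $\sigma_{\min}(B_J)^2=\min_{\|\zeta\|=1}\|B_J^T\zeta\|^2$ with $J$ independent, is therefore the least element of a set covered by Lemma 3 with $j=1$. Thus $1/\omega$ and $H(B)$ are at most $2^{2^{O(s)}}$. □

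## 5 Complexity of Approximating a Solution

A large modulus leaves open the possibility that some other algorithm finds the solution quickly. We now show what such an algorithm would have to accomplish.

### 5.1 Linear Programs with Circuit Coefficients

A *circuit* of length $T$ is a sequence $a_0=1,a_1,\dots,a_T$ in which each later term is specified as the sum, difference or product of two earlier terms. Its values may have exponentially many digits.

**Definition 2** *Circuit LP* is the following decision problem. The input is a circuit together with an integer matrix $B$ and vector $\beta$ whose entries are designated terms of the circuit. The question is whether $\{z\ge0:Bz\le\beta\}$ is nonempty.

Deciding whether a circuit value is positive, known as PosSLP, is a special case. Comparing a sum of square roots with an integer is solvable in polynomial time with an oracle for PosSLP [1].

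For a matrix $P$, let $\operatorname{val}(P)=\min_z\max_i(Pz)_i$, where $z$ ranges over the unit simplex. The following standard reductions are proved in the Appendix. The idea of (i) appears in [18].

**Lemma 6** *(i) Deciding the winner of a mean payoff game, and hence of a parity game, reduces in polynomial time to Circuit LP.*

*(ii) From an instance of Circuit LP one can compute in polynomial time a circuit for a square integer matrix $P$ such that $\operatorname{val}(P)\le-1$ if the instance is feasible, and $\operatorname{val}(P)\ge1$ otherwise.*

### 5.2 The Reduction

Write $\pi(x)=(\phi(x_1),\dots,\phi(x_N))$ for the vector of block norms.

**Theorem 6** *Let $\phi$ be a nonpolyhedral semialgebraic norm, and take $\Pi$ from Lemma 4(ii). There is a polynomial-time map from instances of Circuit LP to $\Pi$-instances of polynomial size such that every solution $\bar x$ satisfies*

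$$\begin{aligned}\|\pi(\bar x)-(1,0,0,\dots,0)\|_1&\le\tfrac1{100}&&\text{if the linear program is feasible},\\ \|\pi(\bar x)-(0,1,0,\dots,0)\|_1&\le\tfrac1{100}&&\text{otherwise}.\end{aligned}$$

*Proof* Let $P$ be the $\nu\times\nu$ matrix of Lemma 6(ii), given by a circuit of length $T\ge1$, and put $D=2^T$. By Lemma 4(ii), $|\chi(t)|\le|t|^2$ and $|\chi'(t)|\le2|t|$ on the disc $|t|\le4\rho$. On its real diameter, $\chi$ is convex and vanishes only at $0$.

We first realize a tiny multiple of $P$, up to a small error, as a matrix of slopes of $\chi$. We then build a convex program whose Lagrange multipliers reveal the sign of $\operatorname{val}(P)$. Finally we identify these multipliers with the solutions of a problem (2).

*Step 1: evaluating the circuit.* A *gate* is a variable $u_h$ together with a form $\beta_h$ in the earlier gates. Its *value* is $\bar u_h=\chi(\beta_h(\bar u))$. The first form is a constant $\varepsilon_0\in(0,\rho]$, to be fixed in Step 2. All other forms are linear and do not depend on $\varepsilon_0$.

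Iterating $\chi$ on $\varepsilon_0$ a total of $T+1$ times gives a gate of value $\varepsilon$. Iterating $T+2$ more times gives a gate $u_*$ of value $\eta$. They satisfy

$$0<\varepsilon\le\varepsilon_0^{2D},\qquad0<\eta\le\varepsilon^{4D}.$$

Given two linear forms $X$ and $Y$, add gates with forms $X+Y$ and $X-Y$, and let $X\star Y$ be half their difference. In terms of values,

$$X\star Y=\tfrac12\big(\chi(X+Y)-\chi(X-Y)\big)=XY+O(|X|^3+|Y|^3).$$

Let $Z_0^0$ be the gate of value $\varepsilon$. For $k=1,\dots,T$, set $Z_i^k=Z_0^{k-1}\star Z_i^{k-1}$ for $i<k$, and

$$Z_k^k=\begin{cases}Z_i^{k-1}\star Z_j^{k-1}&\text{if }a_k=a_ia_j,\\ Z_0^{k-1}\star(Z_i^{k-1}\pm Z_j^{k-1})&\text{if }a_k=a_i\pm a_j.\end{cases}$$

Regard $\varepsilon$ for a moment as a complex variable with $|\varepsilon|\le\rho$. By induction, every argument of $\chi$ in these layers has modulus at most $3|\varepsilon|$. The value of $Z_i^k$ is holomorphic in $\varepsilon$, has modulus at most $|\varepsilon|$, and equals $a_i\varepsilon^{2^k}+O(\varepsilon^{2^k+1})$.

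Let $Y_{ij}$ be the form in layer $T$ that corresponds to $P_{ij}$, and add a gate $U_{ij}$ with form $Y_{ij}$. Put $\widetilde P_{ij}=\chi'(Y_{ij}(\bar u))$. As a function of $\varepsilon$, it is bounded by $1$ on $|\varepsilon|\le\rho$ and equals $P_{ij}\varepsilon^D+O(\varepsilon^{D+1})$. At the actual value $\varepsilon\le\rho^{2D}$, Cauchy's estimates give

$$|\widetilde P_{ij}-P_{ij}\varepsilon^D|\le2(\varepsilon/\rho)^{D+1}\le\tfrac12\varepsilon^D .$$

Therefore

$$\operatorname{val}(\widetilde P)\le-\tfrac12\varepsilon^D\ \text{ in the feasible case},\qquad\operatorname{val}(\widetilde P)>0\ \text{ otherwise}. \tag{13}$$

There are polynomially many gates, and all their values lie in $[0,\varepsilon_0]$.

*Step 2: a convex program.* In the variables $\theta=(u,z,\xi,w)$, with $z\in\mathbb R^\nu$, $\xi\in\mathbb R^{\nu\times\nu}$ and $w\in\mathbb R$, consider the constraints

$$\begin{aligned}&\text{(A)}\ \ u_h\ge\chi(\beta_h(u)),&&\text{(B)}\ \ U_{ij}+\xi_{ij}\ge\chi(Y_{ij}+z_j),\\ &\text{(C)}\ \ z_j\ge0,&&\text{(D)}\ \ w-u_*-\textstyle\sum_j\xi_{ij}\ge0,\qquad\qquad\text{(E)}\ \ w/M\ge0 .\end{aligned}$$

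Index them by $l\ge1$, starting with the first gate. Each has the form $\alpha_l(\theta)\ge\chi(\beta_l(\theta))$, where $\alpha_l$ is its left-hand side and $\beta_l=0$ in (C)–(E).

Let $\Lambda$ be the sum of the absolute values of all coefficients of variables in (A)–(D), rounded up. It is polynomially bounded, and it is at least the number of these constraints. Fix

$$\varepsilon_0=\rho/\Lambda^2,\qquad W=32\Lambda^2,\qquad M=400W,$$

and take the objective $\frac12\|\theta\|^2+\langle c,\theta\rangle$, where $\langle c,\theta\rangle=8\Lambda\sum_hu_h+w$.

Freeze $u=\bar u$. The *reduced problem* is to minimize $\frac12\|(z,\xi,w)\|^2+w$ subject to (B)–(E), on the domain $\|z\|_\infty\le\rho$. It is convex and satisfies Slater's condition. The point $(0,0,\eta)$ is feasible, so the minimizer $(\bar z,\bar\xi,\bar w)$ has norm at most $2\sqrt\eta\le\varepsilon_0<\rho$.

Put $\bar\theta=(\bar u,\bar z,\bar\xi,\bar w)$ and $\sigma_l=\chi'(\beta_l(\bar\theta))$. All coordinates of $\bar\theta$ are at most $\varepsilon_0$ in absolute value, so

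$$|\alpha_l(\bar\theta)|,\ |\beta_l(\bar\theta)|\le\rho/\Lambda,\qquad|\sigma_l|\le1/(50\Lambda).$$

Call $\mu\ge0$ a *multiplier* if it vanishes on the constraints that are inactive at $\bar\theta$ and

$$\bar\theta+c=\sum_l\mu_l(\nabla\alpha_l-\sigma_l\nabla\beta_l). \tag{14}$$

We claim that multipliers exist, and that all their entries other than $\mu^E$ are at most $16\Lambda$.

The $(w,\xi,z)$ components of (14) are

$$1+\bar w=\sum_i\mu_i^D+\mu^E/M,\qquad\mu_{ij}^B=\mu_i^D+\bar\xi_{ij},\qquad\mu_j^C=\bar z_j+\sum_i\sigma_{ij}^B\mu_{ij}^B . \tag{15}$$

These are the optimality conditions of the reduced problem, so they have a nonnegative complementary solution. In every such solution, the entries of $\mu^B,\mu^C,\mu^D$ are at most $3$.

The $u_h$ components of (14) then determine $\mu_h^A$ in decreasing order of $h$. If the entries for the later gates lie in $[0,16\Lambda]$, then

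$$|\mu_h^A-8\Lambda|\le1+3\Lambda+16\Lambda/50<8\Lambda .$$

So all $\mu_h^A$ lie in $[0,16\Lambda]$. Since all constraints (A) are active, the claim follows.

*Step 3: the multiplier of (E) decides feasibility.* Suppose the linear program is infeasible. Convexity of $\chi$ and (B) give $\bar\xi_{ij}\ge\widetilde P_{ij}\bar z_j$. By (13) and (D),

$$\bar w\ge\eta+\max_i(\widetilde P\bar z)_i\ge\eta>0 .$$

Hence every multiplier has $\mu^E=0$.

Suppose instead that it is feasible. By (13), some $z^*$ in the simplex satisfies $\widetilde Pz^*\le-\frac12\varepsilon^D\mathbf 1$. With $\zeta=\varepsilon^{2D}$, consider the point

$$z=\zeta z^*,\qquad\xi_{ij}=\chi(Y_{ij}(\bar u)+z_j)-\chi(Y_{ij}(\bar u)),\qquad w=0 .$$

It satisfies (B), (C) and (E). Since $|\xi_{ij}|\le z_j$, its reduced objective value is at most $\nu\zeta^2$. Since $\xi_{ij}\le\widetilde P_{ij}z_j+z_j^2$ and $\eta\le\zeta^2$, it satisfies each constraint (D) with slack at least

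$$\tfrac12\varepsilon^D\zeta-2\zeta^2\ge\tfrac14\varepsilon^D\zeta .$$

For any multiplier, the Lagrangian of the reduced problem is bounded below by the optimal value, which is nonnegative. Evaluating the Lagrangian at this point gives

$$\sum_i\mu_i^D\le4\nu\varepsilon^D\le4\nu\varepsilon_0^2\le\tfrac1{400}.$$

By (15), $\mu^E>0$, and so $\bar w=0$. We conclude that every multiplier satisfies

$$M-W\le\mu^E\le M\ \text{ in the feasible case},\qquad\mu^E=0\ \text{ otherwise}. \tag{16}$$

*Step 4: the regression problem.* Introduce one block $x_l$ for each constraint, and one more block $x_0$. Define

$$\theta(x)=\sum_{l\ge1}(r_l\nabla\alpha_l-y_l\nabla\beta_l)-c,\qquad\theta_0(x)=M+W+1-\sum_{l\ge0}r_l-\varepsilon_0y_1,$$

$$F(x)=\tfrac12\|\theta(x)\|^2+\tfrac12\theta_0(x)^2+\sum_{l\ge0}\phi(x_l).$$

At a point with $(\theta(x),\theta_0(x))=(\bar\theta,1)$, the optimality conditions are

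$$p\in\partial\phi(x_0),\qquad v_l:=(1-\alpha_l(\bar\theta))p+\beta_l(\bar\theta)d\in\partial\phi(x_l)\quad(l\ge1). \tag{17}$$

The set $(\partial\phi)^{-1}(v_l)$ is the normal cone to $K$ at $v_l$. Since $0\in\operatorname{int}K$, the chain rule shows that its image under $\Pi$ is the normal cone to the planar set $\{(t,t'):tp+t'd\in K\}$ at the corresponding point. By (8), this image is $\mathbb R_+(1,\sigma_l)$ if constraint $l$ is active, and $\{0\}$ otherwise.

Given a multiplier $\mu$, we can therefore choose blocks $x_l$, $l\ge1$, that satisfy (17) and have $(r_l,y_l)=\mu_l(1,\sigma_l)$. By (14), $\theta(x)=\bar\theta$. The equation $\theta_0(x)=1$ becomes

$$r_0=(M-\mu^E)+(W-\Sigma),\qquad\Sigma:=\sum_{l\ne E}\mu_l+\varepsilon_0\sigma_1\mu_1\in[0,W]. \tag{18}$$

By (16) this value is nonnegative, so $x_0=r_0e$ completes a solution.

By Proposition 1(ii), every solution then has $(\theta(x),\theta_0(x))=(\bar\theta,1)$. So every solution satisfies (17), has $(r_l,y_l)=\mu_l(1,\sigma_l)$ for some multiplier $\mu$, and satisfies (18). Its block norms are

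$$\phi(x_0)=r_0,\qquad\phi(x_E)=\mu^E,\qquad\phi(x_l)=\langle v_l,x_l\rangle\le2\mu_l\ \text{ otherwise},$$

and those of the last kind sum to at most $W$.

Order the blocks with $x_E$ first and $x_0$ second. By (16) and (18), $\pi(x)$ is within $\ell_1$ distance $4W=M/100$ of $(M,0,0,\dots)$ in the feasible case, and of $(0,M,0,\dots)$ otherwise. Finally, replace $F(x)$ by $(2/\varepsilon_0)^2F(Mx)$. This divides the solutions by $M$ and makes $A_0$, $b$ and $\lambda$ integral and polynomially bounded. □

**Corollary 1** *Suppose that a polynomial-time algorithm returns a point within distance $1/4$ of $\mathcal X$ for every group LASSO problem with groups of size two and integer data written in unary. Then Circuit LP, PosSLP, the sum of square roots problem, mean payoff games and parity games are all solvable in polynomial time.*

*Proof* On the instances of Theorem 6, comparing the norms of the first two blocks of the returned point decides feasibility. The other problems follow by Section 5.1. □

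**Remark 3** The solutions in Corollary 1 have norm close to $1$, so the accuracy required is constant in the relative sense too. By contrast, a LASSO problem with rational data is a convex quadratic program and can be solved exactly in polynomial time [14]. Theorem 6 is a reduction from problems for which we know no polynomial-time algorithm. It does not assert NP-hardness. The lower bounds of Section 4 are unconditional.

## 6 Conclusion

Polyhedrality enters the theory of linear convergence at two levels. The error bound holds for all data exactly when $\partial g$ is metrically subregular and its inverse images are boundedly polyhedral. For group regularizers, a modulus that is locally uniform in the response, or singly exponential in the problem size, requires the norm itself to be polyhedral. The group LASSO lies between the two levels. Its linear convergence is automatic, but its worst-case rate is doubly exponentially slow, and its solutions encode linear programs with exponentially long coefficients.

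These are worst-case statements, and they do not contradict the fast convergence observed on typical data. They show that a useful rate for the group LASSO must rest on assumptions about the data. We leave two questions open.

- Can the exponent $O(s^2)$ in Theorem 5(II) be replaced by $O(s)$ for every semialgebraic norm?
- Does approximating the group LASSO estimator reduce in turn to Circuit LP, so that the two problems are equivalent?

## Appendix

*Proof of Lemma 6* (i) Consider a mean payoff game on a digraph with $n$ vertices, no sinks, no parallel edges and integer weights $w$. By positional determinacy [9], Max secures a nonnegative mean payoff from $v_0$ exactly when one outgoing edge can be fixed at each Max vertex so that every cycle reachable from $v_0$ has nonnegative weight.

With $\Theta=n^n+1$, consider the system $z\ge0$, $z_{v_0}\ge1$,

$$z_v\le\sum_{v\to v'}\Theta^{w(v,v')}z_{v'}\ \ (v\text{ a Max vertex}),\qquad z_v\le\Theta^{w(v,v')}z_{v'}\ \ (v\text{ a Min vertex},\ v\to v').$$

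If it is feasible, let Max choose a largest term in each sum. Then $z_v\le n\Theta^{w(v,v')}z_{v'}$ on every retained edge, so $z$ is positive on all reachable vertices. A reachable simple cycle $C$ satisfies $1\le n^n\Theta^{w(C)}$, and hence $w(C)\ge0$.

Conversely, fix a winning choice of edges. For reachable $v$, let $\omega(v)$ be the least weight of a finite path of retained edges starting at $v$. It is finite, and $\omega(v)\le w(v,v')+\omega(v')$ on retained edges. Setting $z_v=\Theta^{\omega(v)-\omega(v_0)}$ on reachable vertices and $z_v=0$ elsewhere solves the system.

After multiplication by a power of $\Theta$, the coefficients are integers, and repeated squaring gives circuits of polynomial length for them. Parity games reduce to mean payoff games [12].

(ii) The terms of a circuit of length $T$ are at most $2^{2^T}$ in absolute value. By Cramer's rule, for a linear program with such data we can produce, by polynomially many squarings, an integer exceeding the denominator of its optimal value.

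Let $\Delta$ be such an integer for $\min\{t:t\ge0,\ z\ge0,\ Bz\le\beta+t\mathbf 1\}$. This minimum is either $0$ or greater than $1/\Delta$. The given system is therefore feasible exactly when some $(z,z_0)\ge0$ satisfies

$$\Delta Bz-z_0(\Delta\beta+\mathbf 1)<0,\qquad-z_0<0 .$$

This says that $\operatorname{val}(P')<0$, where $P'$ is the coefficient matrix. Repeating rows or columns makes $P'$ square without changing its value. Let $\Delta'$ exceed the denominator of $\operatorname{val}(P')$, and put $P=2\Delta'P'+\mathbf 1\mathbf 1^T$. Then $\operatorname{val}(P)=2\Delta'\operatorname{val}(P')+1$, which has the required properties. □

## References

1. Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P.B.: On the complexity of numerical analysis. SIAM J. Comput. **38**, 1987–2006 (2009)
2. Aragón Artacho, F.J., Geoffroy, M.H.: Characterization of metric regularity of subdifferentials. J. Convex Anal. **15**, 365–380 (2008)
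3. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
4. Beck, A.: First-Order Methods in Optimization. SIAM (2017)
5. Bodirsky, M., Loho, G., Skomra, M.: Reducing stochastic games to semidefinite programming. In: Proceedings of ICALP (2025)
6. Bolte, J., Nguyen, T.P., Peypouquet, J., Suter, B.W.: From error bounds to the complexity of first-order descent methods for convex functions. Math. Program. **165**, 471–507 (2017)
7. Chaudhry, F., Monod, A., Yano, K.: Explicit bounds on Hoffman constants for sparse polyhedral regularizers. arXiv:2610.15241 (2026)
8. Drusvyatskiy, D., Lewis, A.S.: Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res. **43**, 919–948 (2018)
9. Ehrenfeucht, A., Mycielski, J.: Positional strategies for mean payoff games. Int. J. Game Theory **8**, 109–113 (1979)
10. Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. **39**, 2531–2597 (2010)
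11. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
12. Jurdziński, M.: Deciding the winner in parity games is in UP ∩ co-UP. Inf. Process. Lett. **68**, 119–124 (1998)
13. Klee, V.: Some characterizations of convex polyhedra. Acta Math. **102**, 79–107 (1959)
14. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**, 223–228 (1980)
15. Luo, Z.Q., Tseng, P.: On the linear convergence of descent methods for convex essentially smooth minimization. SIAM J. Control Optim. **30**, 408–425 (1992)
16. Miltzow, T., Schmiermann, R.F.: On classifying continuous constraint satisfaction problems. TheoretiCS **3** (2024)
17. Pataki, G., Touzov, A.: How do exponential size solutions arise in semidefinite programming? SIAM J. Optim. **34**, 977–1005 (2024)
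18. Schewe, S.: From parity and payoff games to linear programming. In: Proceedings of MFCS, pp. 675–686 (2009)
19. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
20. Tarasov, S.P., Vyalyi, M.N.: Semidefinite programming and arithmetic circuit evaluation. Discrete Appl. Math. **156**, 2070–2078 (2008)
21. Tseng, P.: Approximation accuracy, gradient methods, and error bound for structured convex optimization. Math. Program. **125**, 263–295 (2010)
22. Ye, J.J., Yuan, X., Zeng, S., Zhang, J.: Variational analysis perspective on linear convergence of some first order methods for nonsmooth convex optimization problems. Set-Valued Var. Anal. (2021). https://doi.org/10.1007/s11228-021-00591-3
23. Yuan, M., Lin, Y.: Model selection and estimation in regression with grouped variables. J. R. Stat. Soc. Ser. B **68**, 49–67 (2006)
24. Zhang, H., Jiang, J., Luo, Z.Q.: On the linear convergence of a proximal gradient method for a class of nonsmooth convex minimization problems. J. Oper. Res. Soc. China **1**, 163–186 (2013)
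25. Zhou, Z., So, A.M.-C.: A unified approach to error bounds for structured convex optimization problems. Math. Program. **165**, 689–728 (2017)
26. Zhou, Z., Zhang, Q., So, A.M.-C.: $\ell_{1,p}$-norm regularization: error bounds and convergence rate analysis of first-order methods. In: Proceedings of ICML, pp. 1501–1510 (2015)
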